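\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\sss}{\mathbf{s}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\dP}{\,\mathrm{d}\mathsf{P}}

\title{Edge-wise funnel synchronization of heterogeneous agents with any common relative degree, and the role of a growth bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
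Edge-wise funnel coupling keeps the output differences of heterogeneous agents within prescribed bounds, needs no knowledge of the graph, and preserves the blended dynamics. Lee, Berger, Trenn, and Shim proved this for relative degree one and left higher relative degree open. We treat any common relative degree $r$, with known gain matrices, on every connected undirected graph. The coupling law is static, and each edge uses only its own output difference, the first $r-1$ derivatives of that difference, and the current width of its own funnel. We assume that the perturbed blended dynamics has no finite escape time and that the mismatch of the vector fields obeys a growth bound, which may be arbitrarily fast but is fixed before the design. One law serves all globally Lipschitz agents. For $r\ge2$ the growth bound cannot be dropped: without it, no causal edge-wise protocol works for all networks if agents are allowed to join. It can be dropped if neighbors relay $r-1$ auxiliary signals.
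\end{abstract}

\section{Introduction}

Strong diffusive coupling makes heterogeneous agents behave like a single system, the \emph{blended dynamics}, whose vector field is the average of theirs \cite{kim,leeshim}. How strong a linear coupling must be depends on the whole network. Funnel control \cite{irs} removes this dependence \cite{nodewise}, and Lee, Berger, Trenn, and Shim \cite{source} showed that placing one funnel on each edge also preserves the average. Their main theorem states that, on a connected undirected graph, every output difference stays in its funnel as long as the perturbed blended dynamics has no finite escape time. The agents in \cite{source} have relative degree one, and arbitrary relative degree is posed there as future work.

The obstacle lies in the cycles of the graph. Funnel controllers for higher relative degree, such as \cite{blr}, introduce auxiliary funnels that bound the derivatives of the error. Suppose that two edges of a triangle use such controllers and thereby limit their relative velocities to $R$. Then the output difference on the third edge cannot change faster than $2R$, and a quickly shrinking funnel on that edge is infeasible. So auxiliary funnels of this kind cannot be chosen edge by edge. Even plain stability is delicate: from order three on, the standard linear consensus law with fixed gains fails when the algebraic connectivity is small enough \cite{tegling}.

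This paper presents an edge-wise coupling law without auxiliary funnels. For agents with a common relative degree $r$ and known gain matrices, on a connected undirected graph, and with no finite escape time in the perturbed blended dynamics, we prove the following.
\begin{itemize}
\item Under a growth bound on the mismatch of the vector fields, every output difference stays in its funnel (Theorem~\ref{thm:main}). The funnels of different edges may be unrelated, the initial derivatives are arbitrary, and no graph data are used. The law is static, needs only relative measurements, and cancels in the average.
\item If the growth bound holds uniformly in time and the funnels have bounded logarithmic derivatives, then the inputs are bounded and the first $r-1$ derivatives synchronize at the rate of the funnels. The funnels may shrink to zero (Theorem~\ref{thm:bound}).
\item For $r\ge2$, no causal edge-wise protocol, static or dynamic, that lets agents join can do without a growth bound (Theorem~\ref{thm:no}).
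\item If neighbors relay $r-1$ auxiliary signals at each instant, no growth bound is needed (Theorem~\ref{thm:relay}).
\end{itemize}
Section~\ref{sec:law} introduces the law and states the first two theorems. Section~\ref{sec:growth} examines the growth bound, Section~\ref{sec:emergent} the emergent behavior, and Section~\ref{sec:ex} two examples. The theorems are proved in the appendices.

Earlier work on constrained coordination of higher-order agents includes leader tracking \cite{bech}, second-order agents on trees \cite{chen}, double integrators with damping on absolute velocities \cite{mace}, and backstepping through each agent's own states \cite{restrepo}. The closest recent result is that of Schaa, Charitidou, Dimarogonas, and Berger \cite{schaa}, who enforce funnels on inter-agent distances for nonlinear agents of any relative degree $r\ge2$, on trees and on minimally and infinitesimally rigid frameworks. Their controller for trees needs no growth bound, but it feeds back each agent's own velocity and its derivatives. Feedback of absolute states does not cancel in the average, so it alters the emergent behavior that \cite{source} sets out to preserve.

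Our construction borrows two ideas. A Lyapunov function defined implicitly by nested ellipsoids goes back to Korobov \cite{korobov}; see also \cite{polyakov}. That Lyapunov functions can be merged when they share a control is the theme of \cite{gramm}. The new ingredient is a family of ellipsoids that fills the whole funnel and whose nearby members share a \emph{linear} feedback, with a quantitative error (Lemma~\ref{lem:share}). A linear feedback is consistent around every cycle, and this replaces the graph theoretical argument of \cite{source}.

\section{Edge-wise funnel coupling law}\label{sec:law}

Let $r\ge1$ and $\cN:=\{1,\dots,N\}$ with $N\ge2$. We consider the agents
\begin{equation}\label{eq:sys}
\begin{aligned}
y_i^{(r)}&=F_i(t,\xx_i,z_i)+\Gamma_i(t,w_i)\,u_i,\\
\dot z_i&=Z_i(t,z_i,\xx_i),\qquad w_i=W_i(\xx_i,z_i),\qquad i\in\cN,
\end{aligned}
\end{equation}
for $t\ge t_0$. Here $y_i,u_i\in\R^m$ are the output and the input, $\xx_i:=\col(y_i,\dot y_i,\dots,y_i^{(r-1)})$, $z_i\in\R^{n_i}$ is an internal state, and $w_i$ is a signal that agent $i$ can measure. Components are indexed by $p\in\cM:=\{1,\dots,m\}$, and $\nu_{ij}^p:=y_j^p-y_i^p$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. The letter $K$ denotes positive constants that depend only on $r$. Solutions are Carath\'eodory solutions.

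\begin{assum}[Open loop dynamics]\label{as:dyn}
The functions $F_i$, $Z_i$, $\Gamma_i$, and $W_i$ are measurable in $t$. On each compact set of their other arguments they are bounded and Lipschitz, uniformly in $t$.
\end{assum}

\begin{assum}[Gain matrix]\label{as:gain}
Agent $i$ knows $\Gamma_i(t,w_i)$. This matrix is invertible, and its inverse is bounded uniformly in $(t,w_i)$.
\end{assum}

\begin{assum}[Communication graph]\label{as:graph}
The graph $\cG=(\cN,\cE)$ is undirected and connected.
\end{assum}

\begin{assum}[Performance functions]\label{as:psi}
For $(j,i)\in\cE$ and $p\in\cM$, the function $\psi_{ij}^p=\psi_{ji}^p:[t_0,\infty)\to(0,\infty)$ is bounded and continuously differentiable.
\end{assum}

Let $\cN_i$ be the set of neighbors of agent $i$, let $d_\cG$ be the diameter of $\cG$, and let $\Psi(t)$ be the largest of the numbers $\psi_{ij}^p(t)$. The \emph{funnel objective} is
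\begin{equation}\label{eq:obj}
\forall\,t\ge t_0\ \ \forall\,(j,i)\in\cE\ \ \forall\,p\in\cM:\qquad |\nu_{ij}^p(t)|<\psi_{ij}^p(t).
\end{equation}

\subsection{Construction of the law}

Let $v(\lambda):=\col(1,-\lambda,\dots,(-\lambda)^{r-1})$, and let $\mathsf P$ be the probability measure on $[1,\infty)$ with density $\frac12\lambda^{-3/2}$. For $c>0$ define the positive definite matrix
\begin{equation}\label{eq:H}
H(c):=\int\min\{1,c\lambda^{-2r}\}\,v(\lambda)v(\lambda)^\top\dP(\lambda).
\end{equation}
Put $\ell=\ell(c):=\max\{1,c^{1/(2r)}\}$. The $(k,l)$ entry of $H(c)$ is $(-1)^{k+l}h_{k+l-2}(c)$, where, for $0\le n\le 2r-1$,
\begin{equation}\label{eq:mom}
h_n(c):=\int\min\{1,c\lambda^{-2r}\}\lambda^n\dP=\frac{\ell^{\,n-1/2}-1}{2n-1}+\frac{\min\{c,1\}\,\ell^{\,n-1/2}}{4r+1-2n}.
\end{equation}
As $c$ grows, the ellipsoids $\xi^\top H(c)^{-1}\xi\le1$ fill the strip $\cX:=\{\xi\in\R^r : |\xi_1|<1\}$.

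\begin{lem}[Level function]\label{lem:level}
For each $\xi\in\cX\setminus\{0\}$ there is exactly one number $c=L(\xi)>0$ with $\xi^\top H(c)^{-1}\xi=1$. With $L(0):=0$, the function $L$ is even and has a locally Lipschitz gradient on $\cX$. Its sublevel sets are compact convex subsets of $\cX$, and $|\xi|^2\le KL(\xi)$.
\end{lem}

The proof is in Appendix~\ref{app:level}. We call $g\in C^2([0,\infty))$ a \emph{potential} if
\begin{equation}\label{eq:pot}
g\text{ is convex},\qquad g(0)=0,\qquad g'(0)>0,\qquad \lim_{c\to\infty}\frac{c\,g'(c)}{g(c)}=\infty .
\end{equation}
An example is $g(c)=e^c-1$. Every potential eventually exceeds every power of $c$. Every nondecreasing function is dominated on $[1,\infty)$ by some potential, for instance by $e^{\varphi}-1$ with a sufficiently large smooth convex $\varphi$ such that $\varphi(0)=0<\varphi'(0)$.

Fix a potential $g$, the same for all edges. The \emph{coupling function}
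\[
\mu(\xi):=g'(L(\xi))\,\frac{\partial L}{\partial\xi_r}(\xi),\qquad \xi\in\cX,
\]
is odd and locally Lipschitz. We propose the \emph{edge-wise funnel coupling law}
\begin{equation}\label{eq:law}
\begin{gathered}
u_i=\Gamma_i(t,w_i)^{-1}U_i,\qquad U_i^p:=\sum_{j\in\cN_i}u_{ij}^p,\qquad u_{ij}^p:=\frac{\mu(\xi_{ij}^p)}{\psi_{ij}^p},\\
\xi_{ij}^p:=\frac1{\psi_{ij}^p}\col\big(\nu_{ij}^p,\dot\nu_{ij}^p,\dots,(\nu_{ij}^p)^{(r-1)}\big).
\end{gathered}
\end{equation}
Evaluating $u_{ij}^p$ amounts to solving one monotone scalar equation. No derivative of $\psi_{ij}^p$ is used.

\subsection{Evolution inside the funnels}

Since $u_{ji}^p=-u_{ij}^p$, we have $\sum_iU_i=0$. Let $s:=\frac1N\sum_iy_i$, $\sss:=\col(s,\dots,s^{(r-1)})$, and $\ee_i:=\xx_i-\sss$. Then
\begin{equation}\label{eq:blend}
s^{(r)}=\frac1N\sum_{i=1}^NF_i(t,\sss+\ee_i,z_i),\qquad \dot z_i=Z_i(t,z_i,\sss+\ee_i),\quad i\in\cN.
\end{equation}
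With $\ee=\col(\ee_1,\dots,\ee_N)$ regarded as a free input, this is the \emph{perturbed blended dynamics}. For $\ee\equiv0$ it is the \emph{blended dynamics}. An input is \emph{admissible} if it is measurable and locally bounded on its interval of definition, and the first $m$ components of each $\ee_i(t)$ have modulus at most $d_\cG\Psi(t)$. The actual errors $\xx_i-\sss$ are admissible as long as the output differences are in their funnels.

\begin{assum}[No finite escape time]\label{as:fin}
For every $\tau\ge t_0$, every initial value at time $\tau$, and every admissible input on $[\tau,\infty)$, the solution of \eqref{eq:blend} exists on $[\tau,\infty)$.\footnote{In \cite{source} the inputs are absolutely continuous. We allow measurable inputs because a bounded signal on a half-open interval need not extend continuously to its endpoint.}
\end{assum}

Along a solution of \eqref{eq:blend}, define the \emph{mismatch}
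\[
\Delta(t):=\max_{i,j}\|F_i(t,\sss+\ee_i,z_i)-F_j(t,\sss+\ee_j,z_j)\|_\infty .
\]

\begin{assum}[Growth bound]\label{as:growth}
For every solution of \eqref{eq:blend} with admissible input on a bounded interval $[\tau,\omega)$, there is $C>0$ such that
\begin{equation}\label{eq:growth}
\forall\,t\in[\tau,\omega):\qquad \Delta(t)^2\le g\Big(C+C\sup_{[\tau,t]}\|\ee\|_\infty\Big).
\end{equation}
\end{assum}

The constant $C$ may depend on the solution and on the input, and it need not be known.

\begin{rem}[Scope of the growth bound]\label{rem:scope}
Let Assumption~\ref{as:dyn} hold.
\begin{enumerate}[(a)]
\item If $r=1$, then Assumption~\ref{as:fin} implies Assumption~\ref{as:growth} for every potential. Indeed, admissible inputs are then bounded. Extending them by zero shows that the solution, and hence $\Delta$, is bounded on $[\tau,\omega)$.
\item If $F_i$ and $Z_i$ are globally Lipschitz uniformly in $t$, then both assumptions hold for every potential, because Gronwall's lemma gives $\Delta(t)\le C(1+\sup_{[\tau,t]}\|\ee\|_\infty)$.
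\item If $F_i$ and $Z_i$ are time-invariant and \eqref{eq:blend} is forward complete for all locally bounded measurable inputs, then Assumption~\ref{as:growth} holds for some potential. By \cite[Prop.~5.1]{lsw}, a forward complete locally Lipschitz system with inputs in a compact set reaches only a bounded set from a compact set in bounded time. So the supremum $\rho(R)$ of $\Delta^2$ over horizons, initial values, and inputs of size at most $R$ is finite. Any potential with $g\ge\rho$ on $[1,\infty)$ will do.
\end{enumerate}
\end{rem}

\begin{thm}[Evolution inside funnel]\label{thm:main}
Let $r\ge1$, let $g$ be a potential, and let Assumptions~\ref{as:dyn}--\ref{as:growth} hold. If
\begin{equation}\label{eq:init}
\forall\,(j,i)\in\cE\ \ \forall\,p\in\cM:\qquad|\nu_{ij}^p(t_0)|<\psi_{ij}^p(t_0),
\end{equation}
then the closed loop \eqref{eq:sys}, \eqref{eq:law} has a unique solution on $[t_0,\infty)$, and this solution satisfies the funnel objective \eqref{eq:obj}.
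\end{thm}

The proof is in Appendix~\ref{app:main}. For $r=1$, Remark~\ref{rem:scope}(a) shows that no growth condition remains, and we obtain the conclusion of \cite[Thm.~1]{source} for the law \eqref{eq:law}. That theorem allows a different coupling function on each edge, whereas we use one function $\mu$ and let only the funnels vary.

\begin{rem}[Plug-and-play]\label{rem:plug}
Condition \eqref{eq:init} involves no derivatives. When an edge is created at time $\tau$, its two agents only have to agree on performance functions with $\psi_{ij}^p(\tau)>|\nu_{ij}^p(\tau)|$, and no other edge is retuned. Theorem~\ref{thm:main} then applies from time $\tau$ to each connected component that satisfies Assumptions~\ref{as:fin} and~\ref{as:growth}.
\end{rem}

\begin{thm}[Boundedness of coupling law]\label{thm:bound}
In addition to the hypotheses of Theorem~\ref{thm:main}, let $|\dot\psi_{ij}^p|\le\Lambda\psi_{ij}^p$ on $[t_0,\infty)$ for some $\Lambda$ and all edges and components. Assume that the closed-loop solution satisfies \eqref{eq:growth} on $[t_0,\infty)$ for some $C$. This holds, in particular, if
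\begin{enumerate}[(a)]
\item $F_i(t,\xx,z)=\widehat F(t,\xx)+\widetilde F_i(t,\xx,z)$, with $\widehat F$ globally Lipschitz in $\xx$ uniformly in $t$ and each $\widetilde F_i$ bounded, or
\item the closed-loop solution is bounded.
\end{enumerate}
Then there are $\varepsilon,M,M_u>0$ such that, for all $t\ge t_0$, $(j,i)\in\cE$, $p\in\cM$, and $0\le k\le r-1$,
\[
|\nu_{ij}^p(t)|\le(1-\varepsilon)\psi_{ij}^p(t),\qquad|(\nu_{ij}^p)^{(k)}(t)|\le M\psi_{ij}^p(t),\qquad\|u_i(t)\|_\infty\le M_u .
\]
\end{thm}

The proof is in Appendix~\ref{app:bound}. It shows that $\varepsilon$ and $M$ depend on the funnels only through their initial values, $\sup\Psi$, $\Lambda$, and $C$. In case (a), $C$ does not depend on the funnels, so these two constants are unaffected by the final funnel widths.

\section{The role of the growth bound}\label{sec:growth}

\subsection{Edge-wise protocols need a growth bound}

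We now show that a restriction like Assumption~\ref{as:growth} is forced by the edge-wise structure. In this subsection $m=1$, $\Gamma_i\equiv1$, and $t_0=0$.

An \emph{edge-wise protocol} assigns a rule to each edge $\{i,j\}$, $i<j$. The rule may depend on $i$, $j$, the time $\tau$ at which the edge is created, and the entire function $\psi_{ij}$, but on nothing else. On a signal $\nu\in W^{r,\infty}([\tau,t])$ the rule is either undefined or returns a signal $u\in L^\infty([\tau,t])$. The rule is causal: if it maps $\nu$ to $u$, then it maps each restriction $\nu|_{[\tau,t']}$ to $u|_{[\tau,t']}$. It is applied to $\nu=\nu_{ij}$, and we set $u_{ij}=-u_{ji}=u$ and $u_i=\sum_{j\in\cN_i}u_{ij}$. A closed-loop solution is a solution of \eqref{eq:sys} along which all rules are defined up to every time in its domain. This covers static and dynamic edge controllers, auxiliary funnels, and parameters tuned to the initial data of the edge.

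We call a protocol \emph{universal} if it has the following two properties in every network that satisfies Assumptions~\ref{as:dyn}--\ref{as:fin}, for all initial values that satisfy \eqref{eq:init}.
\begin{enumerate}[(U1)]
\item A closed-loop solution exists, and every solution extends to a solution on $[0,\infty)$ that meets the funnel objective.
\item A solution on $[0,\tau]$ also has such an extension if one more agent joins at time $\tau$, provided that the funnels of the new edges contain the output differences at time $\tau$ and the enlarged network satisfies Assumptions~\ref{as:dyn}--\ref{as:fin}.
\end{enumerate}

\begin{thm}[No universal protocol]\label{thm:no}
A universal edge-wise protocol exists if, and only if, $r=1$.
\end{thm}

The proof is in Appendix~\ref{app:no}.

\subsection{Relayed coupling needs no growth bound}

The obstruction disappears when agents forward information. The following law nests $r$ first-order couplings, in the spirit of the recursion in \cite{blr} and of the compositional consensus designs of Hansson and Tegling \cite{hansson}.

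Let $\mu_1$ be the coupling function of Section~\ref{sec:law} for order one and any potential. Put $\psi_{ij}^{1,p}:=\psi_{ij}^p$. For $2\le k\le r$, each edge chooses constants $\psi_{ij}^{k,p}=\psi_{ji}^{k,p}>|(\nu_{ij}^p)^{(k-1)}(t_0)|$. Starting from $Y_i^0:=0$, define $\eta_i^k,Y_i^k\in\R^m$ for $k=1,\dots,r$ by
\begin{equation}\label{eq:relay}
\eta_i^k:=y_i^{(k-1)}-Y_i^{k-1},\quad
u_{ij}^{k,p}:=\frac1{\psi_{ij}^{k,p}}\,\mu_1\Big(\frac{\eta_j^{k,p}-\eta_i^{k,p}}{\psi_{ij}^{k,p}}\Big),\quad
Y_i^{k,p}:=\sum_{j\in\cN_i}\big(u_{ij}^{k,p}-u_{ij}^{k,p}(t_0)\big),
\end{equation}
and apply $u_i=\Gamma_i^{-1}Y_i^r$. Agent $i$ needs its relative measurements and the signals $Y_j^1,\dots,Y_j^{r-1}$ of its neighbors. Since $\sum_iY_i^r=0$, the average still obeys \eqref{eq:blend}.

\begin{thm}[Relayed coupling]\label{thm:relay}
Under Assumptions~\ref{as:dyn}--\ref{as:fin} and condition \eqref{eq:init}, the system \eqref{eq:sys} with the relayed law \eqref{eq:relay} has a unique solution on $[t_0,\infty)$, and this solution satisfies \eqref{eq:obj}.
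\end{thm}

The proof is in Appendix~\ref{app:relay}. Agents can join here as well. A new edge chooses funnels that contain the current differences of the $\eta^k$, and it subtracts the values of its terms at the time of its creation. Then no $Y_i^k$ jumps, and the same proof applies from that time on.

\section{Blended dynamics as emergent behavior}\label{sec:emergent}

Theorem~\ref{thm:bound} controls the whole perturbation in \eqref{eq:blend}, so the reasoning of \cite[Sec.~3]{source} carries over. Write $X=\col(\sss,z_1,\dots,z_N)$. The system \eqref{eq:blend} is \emph{$\delta$-ISS with} $(\beta,\gamma)\in\mathcal{KL}\times\mathcal K_\infty$ if any two solutions $X,\hat X$ with inputs $\ee,\hat\ee$ satisfy
\[
\|X(t)-\hat X(t)\|_\infty\le\beta\big(\|X(\tau)-\hat X(\tau)\|_\infty,t-\tau\big)+\gamma\Big(\sup_{[\tau,t]}\|\ee-\hat\ee\|_\infty\Big),\qquad t\ge\tau\ge t_0.
\]

\begin{cor}[Emergent behavior]\label{cor:em}
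Let the hypotheses of Theorem~\ref{thm:bound} hold, and let \eqref{eq:blend} be $\delta$-ISS with $(\beta,\gamma)$. Let $\hat X=\col(\hat\sss,\hat z_1,\dots,\hat z_N)$ solve the blended dynamics with $\hat X(t_0)=X(t_0)$, and put $E(\tau):=d_\cG M\sup_{[\tau,\infty)}\Psi$. Then, for $i\in\cN$ and $t\ge\tau\ge t_0$,
\[
\big\|\col\big(\xx_i(t)-\hat\sss(t),\,z_i(t)-\hat z_i(t)\big)\big\|_\infty\le\beta\big(\gamma(E(t_0)),t-\tau\big)+\gamma(E(\tau))+E(t).
\]
In particular, the left-hand side tends to zero if $\Psi(t)\to0$.
\end{cor}

\begin{proof}
Theorem~\ref{thm:bound} gives $\|\ee(t)\|_\infty\le E(t)$. Apply the $\delta$-ISS estimate on $[t_0,\tau]$ and then on $[\tau,t]$, and use $\xx_i=\sss+\ee_i$. For the last claim take $\tau=(t_0+t)/2$.
\end{proof}

\section{Examples}\label{sec:ex}

First consider a triangle of third-order agents with bounded measurable disturbances $d_i$:
\[
y_1^{(3)}=-3y_1+d_1+u_1,\qquad y_2^{(3)}=-9\dot y_2+d_2+u_2,\qquad y_3^{(3)}=-9\ddot y_3+d_3+u_3 .
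\]
None of them is asymptotically stable, while the blended dynamics is $(\frac{d}{dt}+1)^3s=\frac13(d_1+d_2+d_3)$. Hence \eqref{eq:blend} is $\delta$-ISS and $\|\sss(t)\|_\infty\le C(1+\sup_{[t_0,t]}\|\ee\|_\infty)$ for all $t$. So \eqref{eq:growth} holds on $[t_0,\infty)$ for every potential. Let each edge choose its own rate $\lambda_{ij}>0$ and a funnel $\psi_{ij}(t)=B_{ij}e^{-\lambda_{ij}(t-t_0)}$ with $B_{ij}>|\nu_{ij}(t_0)|$. This is the situation in which auxiliary funnels chosen edge by edge can be infeasible. Under \eqref{eq:law} all three funnels are respected, the inputs are bounded, and all outputs approach a solution of the blended dynamics.

Next consider Van der Pol oscillators $\ddot y_i=a_i(1-y_i^2)\dot y_i-b_iy_i+u_i$ with unknown $a_i\ge0$ and $b_i\in\R$. These are not globally Lipschitz. Let $R\ge1$ bound $\|\ee\|_\infty$ on $[\tau,t]$. When $|\dot s|>R$, the cubic terms in \eqref{eq:blend} do not increase $|\dot s|$. Therefore $\varrho:=|s|+\max\{|\dot s|,R\}$ satisfies $\dot\varrho\le C\varrho$ with $C$ independent of $R$. On a bounded interval this gives $\varrho\le C'R$ and $\Delta\le C''R^3$. Thus Assumptions~\ref{as:fin} and~\ref{as:growth} hold for every potential, and Theorem~\ref{thm:main} applies on every connected undirected graph.

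\section{Conclusion}

Edge-wise funnel coupling extends to any common relative degree on all connected undirected graphs, and it keeps the blended dynamics and the edge-by-edge choice of funnels. For $r\ge2$ a growth bound is needed, and Theorem~\ref{thm:no} shows that no edge-wise protocol that lets agents join can avoid this. The law requires derivatives of the output differences, and its gains can be very large, since we have not optimized the matrices $H(c)$. Moderate gains, derivative-free laws, and agent-dependent relative degrees are not addressed here.

\appendix

\section{Lemmas on the level function}\label{app:level}

Let $Q:=H(1)$ and $D=D(c):=\operatorname{diag}(1,\ell,\dots,\ell^{r-1})$. Differentiating \eqref{eq:H} and rescaling $\lambda$ by $\ell$ gives
\begin{equation}\label{eq:Hp}
H'(c)=\int_{\ell}^\infty\lambda^{-2r}vv^\top\dP=\ell^{-2r-1/2}DQD .
\end{equation}
So $H'$ is positive definite, nonincreasing, locally Lipschitz, and smooth for $c\ne1$. Splitting \eqref{eq:H} at $\lambda=\ell$ yields
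\begin{equation}\label{eq:split}
H(c)=\int_1^\ell vv^\top\dP+cH'(c),\qquad cH'(c)\preceq H(c)\preceq cQ,
\end{equation}
and $H(c)=cQ$ for $c\le1$. Write $|a|_c:=(a^\top H'(c)a)^{1/2}$. By \eqref{eq:Hp},
\begin{equation}\label{eq:norm}
|Da|\le K\ell^{\,r+1/4}|a|_c,\qquad a\in\R^r.
\end{equation}
For fixed $\xi\ne0$ we use the notation $\pi_c:=H(c)^{-1}\xi$ and $\sigma_c:=|\pi_c|_c>0$.

\begin{proof}[Proof of Lemma~\ref{lem:level}]
The function $q(c):=\xi^\top H(c)^{-1}\xi=\pi_c^\top H(c)\pi_c$ satisfies $q'(c)=-\sigma_c^2<0$ and tends to $\infty$ as $c\to0$. Let $q_\infty$ be its limit as $c\to\infty$. Since $H(c)^{-1}$ is decreasing and positive definite, $\pi_c$ converges to some $\pi_\infty$. Fatou's lemma gives
\[
\int(\pi_\infty^\top v(\lambda))^2\dP\le q_\infty=\pi_\infty^\top\xi .
\]
No nonconstant polynomial is square integrable with respect to $\mathsf P$, so $\pi_\infty=\col(\alpha,0,\dots,0)$ for some $\alpha\in\R$. Then $\alpha^2\le q_\infty=\alpha\xi_1$, whence $q_\infty\le\xi_1^2<1$. Thus $q(c)=1$ has exactly one solution.

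For $c>0$, every point of the ellipsoid $\xi^\top H(c)^{-1}\xi\le1$ satisfies $\xi_1^2\le h_0(c)<1$ by the Cauchy--Schwarz inequality, and $|\xi|^2\le Kc$ by \eqref{eq:split}. This ellipsoid therefore lies in $\cX$ and equals $\{L\le c\}$. By the implicit function theorem,
\begin{equation}\label{eq:grad}
\nabla L(\xi)=2\pi_c/\sigma_c^2,\qquad c=L(\xi),\quad\xi\ne0,
\end{equation}
which is locally Lipschitz in $\xi$. On the neighborhood $\{L\le1\}$ of the origin, $L(\xi)=\xi^\top Q^{-1}\xi$. Evenness is clear.
\end{proof}

Let $A\xi:=\col(\xi_2,\dots,\xi_r,0)$ and $b:=\col(0,\dots,0,1)$. The next lemma shows that a linear feedback designed for level $\bar c$ also serves the levels near $\bar c$. This feedback is used only in the analysis.

\begin{lem}[Shared linear feedback]\label{lem:share}
There are vectors $\kappa(\bar c)\in\R^r$, $\bar c\ge0$, such that, for all $\xi\in\cX$ and all $\bar c\ge c:=L(\xi)$,
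\begin{align}
0\le\nabla L(\xi)^\top\xi&\le Kc\,\ell(c)^{1/2},\label{eq:s1}\\
\nabla L(\xi)^\top\big(A+b\kappa(\bar c)^\top\big)\xi&\le\ell(c)\big(-2c+K(\bar c-c)\big),\label{eq:s2}\\
|\kappa(\bar c)^\top\xi|^2&\le K\bar c.\label{eq:s3}
\end{align}
\end{lem}

\begin{proof}
For $\theta>0$ define
\[
\hh(\theta):=\int\min\{1,\theta\lambda^{-2r}\}(-\lambda)^rv\dP,\qquad
H_+(\theta):=\int\min\{1,\theta\lambda^{-2r}\}\lambda\,vv^\top\dP,
\]
and $\kappa(\theta):=H(\theta)^{-1}\hh(\theta)$. This vector is constant for $\theta\le1$, and we put $\kappa(0):=\kappa(1)$. The claims are trivial for $\xi=0$, so let $\xi\neq0$.

\emph{Step 1: proof of \eqref{eq:s1}.} By \eqref{eq:grad}, $\nabla L^\top\xi=2/\sigma_c^2$. If $c\le1$, then $1=\pi_c^\top H(c)\pi_c=c\sigma_c^2$. If $c>1$, then $(\pi_c^\top v(\lambda))^2\le r|D\pi_c|^2$ for $1\le\lambda\le\ell$. So \eqref{eq:split}, \eqref{eq:norm}, and $\ell^{2r}=c$ give
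\[
1=\pi_c^\top H(c)\pi_c\le r|D\pi_c|^2+c\sigma_c^2\le Kc\,\ell^{1/2}\sigma_c^2 .
\]

\emph{Step 2: proof of \eqref{eq:s2} for $\bar c=c$.} From $Av+b(-\lambda)^r=-\lambda v$ we get $AH+b\hh^\top=-H_+$. Keeping only $\lambda\ge\ell$ in the integral shows that $H_+(c)\succeq\ell cH'(c)$. Since $\xi=H(c)\pi_c$,
\begin{equation}\label{eq:own}
\nabla L^\top\big(A+b\kappa(c)^\top\big)\xi=-2\,\pi_c^\top H_+(c)\pi_c/\sigma_c^2\le-2c\,\ell(c).
\end{equation}

\emph{Step 3: change of level.} Keep $\xi$ fixed and let $\theta\ge c$ vary. Here all matrices are evaluated at $\theta$. We have $\frac d{d\theta}\pi_\theta=-H^{-1}H'\pi_\theta$, so, for $\theta\ne1$,
\[
\frac d{d\theta}\sigma_\theta^2=-2\pi_\theta^\top H'H^{-1}H'\pi_\theta+\pi_\theta^\top H''\pi_\theta\le0 .
\]
Thus $\sigma_\theta\le\sigma_c$. By \eqref{eq:split}, $(H')^{1/2}H^{-1}(H')^{1/2}\preceq\theta^{-1}I$, and hence $|H^{-1}H'\pi_\theta|_\theta\le\sigma_\theta/\theta$.

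The $k$th entry of $\hh$ is $\pm h_{r+k-1}$. For $r\le n\le2r-1$, formula \eqref{eq:mom} and the concavity of $h_n$ give $0\le\theta h_n'(\theta)\le h_n(\theta)\le2\ell(\theta)^{n-1/2}$. Therefore
\begin{equation}\label{eq:hb}
|D^{-1}\hh|+\theta\,|D^{-1}\hh'|\le K\ell(\theta)^{r-1/2}.
\end{equation}
For $\theta>1$, these estimates and \eqref{eq:norm} yield
\[
\Big|\frac d{d\theta}\kappa(\theta)^\top\xi\Big|=\big|\hh'^\top\pi_\theta-\hh^\top H^{-1}H'\pi_\theta\big|
\le K\theta^{-1}\ell(\theta)^{2r-1/4}\sigma_\theta\le K\ell(c)^{-1/4}\sigma_c .
\]
For $\theta<1$ the derivative is zero. On the other hand, \eqref{eq:grad} and \eqref{eq:norm} give
\[
|\nabla L^\top b|\le2\,\ell(c)^{1-r}|D(c)\pi_c|/\sigma_c^2\le K\ell(c)^{5/4}/\sigma_c .
\]
Integrating over $\theta\in[c,\bar c]$ and multiplying, we obtain
\[
\big|\nabla L^\top b\,(\kappa(\bar c)-\kappa(c))^\top\xi\big|\le K\ell(c)(\bar c-c).
\]
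Together with \eqref{eq:own}, this proves \eqref{eq:s2}.

\emph{Step 4: proof of \eqref{eq:s3}.} For $\bar c\le1$, use $\kappa(\bar c)=\kappa(1)$ and $|\xi|^2\le K\bar c$. For $\bar c>1$, \eqref{eq:split} gives $\bar c\,\sigma_{\bar c}^2\le\xi^\top H(\bar c)^{-1}\xi\le1$. By \eqref{eq:hb} and \eqref{eq:norm},
\[
|\kappa(\bar c)^\top\xi|=|\hh(\bar c)^\top\pi_{\bar c}|\le K\ell(\bar c)^{2r-1/4}\sigma_{\bar c}\le K\bar c^{1/2}.\qedhere
\]
\end{proof}

\begin{lem}[Monotonicity]\label{lem:mono}
For each $\bar c>0$ there is $\vartheta>0$ such that $\mu(\xi+ab)-\mu(\xi)\ge\vartheta a$ whenever $a\ge0$ and both $\xi$ and $\xi+ab$ lie in $\{L\le\bar c\}$.
\end{lem}

\begin{proof}
Write $L_r$ and $L_{rr}$ for the first two derivatives in $\xi_r$. On $\{L<1\}$ we have $L_{rr}=2b^\top Q^{-1}b>0$. Where $c=L(\xi)>1$, differentiating $\xi^\top H(L(\xi))^{-1}\xi=1$ twice gives
\[
\sigma_c^2L_{rr}=2d^\top H^{-1}d-L_r^2\,\pi_c^\top H''\pi_c\ge2d^\top H^{-1}d,\qquad d:=b-L_rH'\pi_c .
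\]
By \eqref{eq:grad}, $\pi_c^\top d=-\frac12L_r\sigma_c^2$. So $d=0$ would force $L_r=0$ and then $b=0$, which is false. Thus $2d^\top H^{-1}d/\sigma_c^2$ is continuous and positive on the compact set $\{1\le L\le\bar c\}$. It follows that
\[
\frac{\partial\mu}{\partial\xi_r}=g''(L)L_r^2+g'(L)L_{rr}\ge g'(0)L_{rr}\ge\vartheta>0\qquad\text{on }\{L\le\bar c\}\setminus\{L=1\}.
\]
Integrate along the segment from $\xi$ to $\xi+ab$. It lies in $\{L\le\bar c\}$ and meets the surface $\{L=1\}$ at most twice.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\alpha=(i,j,p)$ range over all edges with $i<j$ and all components, and let $n$ be the number of these indices. Abbreviate $\xi_\alpha:=\xi_{ij}^p$ and $\psi_\alpha:=\psi_{ij}^p$, and put
\[
c_\alpha:=L(\xi_\alpha),\qquad\bar c:=\max_\alpha c_\alpha,\qquad V:=\sum_\alpha g(c_\alpha).
\]

\begin{lem}[Dissipation]\label{lem:diss}
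Let Assumptions~\ref{as:graph} and~\ref{as:psi} hold, and let $|\dot\psi_\alpha|\le\Lambda\psi_\alpha$ on an interval $I$. Suppose that on $I$ the signals $\xx_i$ are locally absolutely continuous, the output differences lie in their funnels, and $y_i^{(r)}=f_i+U_i$, with $U_i$ as in \eqref{eq:law} and arbitrary functions $f_i$. Then, almost everywhere on $I$,
\begin{equation}\label{eq:diss}
\dot V\le-V+C_0+Nm\,\Delta_f^2,\qquad\Delta_f:=\max_{i,j}\|f_i-f_j\|_\infty,
\end{equation}
where $C_0$ depends only on $r$, $m$, $g$, $\cG$, $\Lambda$, and $\sup\Psi$.
\end{lem}

\begin{proof}
Fix a time at which the equations hold, and let $\kappa:=\kappa(\bar c)$ for the value of $\bar c$ at that time. Put $x_i^p:=\col(y_i^p,\dots,(y_i^p)^{(r-1)})$ and $a_i^p:=f_i^p+U_i^p-\kappa^\top x_i^p$. Then
\[
\dot\xi_\alpha=(A+b\kappa^\top)\xi_\alpha-\frac{\dot\psi_\alpha}{\psi_\alpha}\xi_\alpha+\frac{a_j^p-a_i^p}{\psi_\alpha}\,b .
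\]
Consequently $\dot V=S_1+S_2$, where
\[
S_1:=\sum_\alpha g'(c_\alpha)\nabla L(\xi_\alpha)^\top\Big((A+b\kappa^\top)\xi_\alpha-\frac{\dot\psi_\alpha}{\psi_\alpha}\xi_\alpha\Big),\qquad
S_2:=\sum_\alpha u_{ij}^p(a_j^p-a_i^p).
\]

By \eqref{eq:s1} and \eqref{eq:s2},
\[
S_1\le\sum_\alpha g'(c_\alpha)\Big(-c_\alpha\ell(c_\alpha)+K\ell(c_\alpha)(\bar c-c_\alpha)\Big)+\sum_\alpha g'(c_\alpha)c_\alpha\Big(\Lambda K\ell(c_\alpha)^{1/2}-\ell(c_\alpha)\Big).
\]
Each term of the second sum is negative for large $c_\alpha$, so that sum is at most a constant $C_1$. In the first sum, keep only the negative term of one index with $c_\alpha=\bar c$, and use the convexity bound $g'(c_\alpha)(\bar c-c_\alpha)\le g(\bar c)$. This gives
\[
S_1\le C_1-\ell(\bar c)\big(\bar c\,g'(\bar c)-nKg(\bar c)\big).
\]

Since $u_{ji}^p=-u_{ij}^p$, we have $S_2=-\sum_{i,p}U_i^pa_i^p$. Put $d_i^p:=f_i^p-f_1^p-\kappa^\top(x_i^p-x_1^p)$. Summing \eqref{eq:s3} along a shortest path from agent $1$ to agent $i$ shows that $|d_i^p|\le\Delta_f+d_\cG\Psi\sqrt{K\bar c}$. Because $\sum_iU_i^p=0$,
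\[
S_2=-\sum_{i,p}U_i^p(U_i^p+d_i^p)\le\frac14\sum_{i,p}(d_i^p)^2\le Nm\big(\Delta_f^2+Kd_\cG^2\Psi^2\bar c\big).
\]

Finally, $V\le ng(\bar c)$, $\bar c\le g(\bar c)/g'(0)$, and $\ell(\bar c)\ge1$. So there is a constant $C_2$ with
\[
\dot V+V-Nm\Delta_f^2\le C_1-\ell(\bar c)\big(\bar c\,g'(\bar c)-C_2\,g(\bar c)\big).
\]
By \eqref{eq:pot}, the right-hand side is bounded above as a function of $\bar c\ge0$.
\end{proof}

We now prove the theorem. The closed loop is $y_i^{(r)}=F_i+U_i$, $\dot z_i=Z_i$. It is defined on the relatively open set $\Omega$ of times and states at which all output differences lie in their funnels. There its right-hand side is measurable in $t$, locally bounded, and locally Lipschitz in the state. By \eqref{eq:init} and \cite[\S10]{walter}, there is a unique maximal solution on some interval $[t_0,\omega)$, and the closure of its graph is not a compact subset of $\Omega$.

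Suppose that $\omega<\infty$. Then $|\dot\psi_\alpha|\le\Lambda\psi_\alpha$ on $[t_0,\omega]$ for some $\Lambda$, and Lemma~\ref{lem:diss} applies with $\Delta_f=\Delta$. The signals $\sss$ and $z_i$ solve \eqref{eq:blend} with the admissible input $\ee_i=\xx_i-\sss$. By Lemma~\ref{lem:level},
\begin{equation}\label{eq:e}
\|\ee(t)\|_\infty\le\max_{i,j}\|\xx_i(t)-\xx_j(t)\|_\infty\le d_\cG\Psi(t)\sqrt{K\bar c(t)} .
\end{equation}
Let $c^*(t)$ and $V^*(t)$ be the maxima of $\bar c$ and $V$ on $[t_0,t]$, so that $g(c^*)\le V^*$. By \eqref{eq:growth} and \eqref{eq:e}, $\Delta^2\le g(C_3+C_3\sqrt{c^*})$ for some $C_3$. Convexity and $g(0)=0$ imply $g(a)\le\frac acg(c)$ for $0\le a\le c$, $c>0$. Hence there is $C_4$ with
\[
Nm\,g(C_3+C_3\sqrt c)\le\tfrac12g(c)+C_4\qquad\text{for all }c\ge0 .
\]
Now \eqref{eq:diss} gives $\dot V\le-V+\frac12V^*+C_0+C_4$. By comparison on $[t_0,t]$, we get $V^*(t)\le\max\{V(t_0),\frac12V^*(t)+C_0+C_4\}$, and therefore
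\begin{equation}\label{eq:V}
V(t)\le\max\{V(t_0),\,2(C_0+C_4)\},\qquad t\in[t_0,\omega).
\end{equation}

Thus every $\xi_\alpha$ stays in a compact subset of $\cX$, and $\ee$ is bounded. Extended by zero, $\ee$ is an admissible input on $[t_0,\infty)$. By Assumption~\ref{as:fin} and uniqueness of solutions of \eqref{eq:blend}, $\sss$ and all $z_i$ are bounded on $[t_0,\omega)$. So the graph of the solution has compact closure in $\Omega$, a contradiction. Hence $\omega=\infty$, and \eqref{eq:obj} holds. \qed

\section{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

In case (a), $\Delta$ is at most a constant times $1+\|\ee\|_\infty$. In case (b), $\Delta$ is bounded. Since $g(c)\ge c^2$ for large $c$, both cases give \eqref{eq:growth} on $[t_0,\infty)$.

The derivation of \eqref{eq:V} used $\omega<\infty$ only to obtain $\Lambda$ and $C$. Both are now given, so \eqref{eq:V} holds on $[t_0,\infty)$. All $\xi_\alpha$ thus stay in one sublevel set of $L$, which yields $\varepsilon$ and $M$. By \eqref{eq:e} and \eqref{eq:growth}, $\Delta$ is bounded.

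It remains to bound $U_i$, which is not immediate when the funnels shrink to zero. Fix a component $p$ and omit it. On one edge write $\xi=\xi_{ij}$ and $\psi=\psi_{ij}$. The derivatives $\dot\xi_k=\xi_{k+1}-(\dot\psi/\psi)\xi_k$, $k<r$, are bounded, and $\dot\xi_r=\nu_{ij}^{(r)}/\psi-(\dot\psi/\psi)\xi_r$. Apply Lemma~\ref{lem:mono} and the Lipschitz continuity of $\mu$, on a slightly larger sublevel set, to the difference quotients of $\mu(\xi(t))$. At almost all times with $\dot\xi_r<0$ we obtain
\[
\psi\,\dot u_{ij}=\frac d{dt}\mu(\xi)-\frac{\dot\psi}\psi\mu(\xi)\le\vartheta\dot\xi_r+C_5
\]
for a constant $C_5$. As $\psi$ is bounded, $\dot u_{ij}\le0$ whenever $\nu_{ij}^{(r)}$ is below a fixed negative constant. Since $\nu_{ij}^{(r)}\le\Delta-(U_i-U_j)$, there is $B>0$ such that, for almost all $t$ and all $(j,i)\in\cE$,
\begin{equation}\label{eq:sign}
U_i-U_j\ge B\quad\Longrightarrow\quad\dot u_{ij}\le0 .
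\end{equation}

We finish with sums over cuts, a device related to the sorted partial sums of \cite{ht}. Let
\[
\Phi(t):=\max_{\cS\subseteq\cN}\Big(\sum_{i\in\cS}U_i(t)-B|\cS|(N-|\cS|)\Big).
\]
Let $\cS$ be a maximizer, $i\in\cS$, and $j\notin\cS$. Comparing $\cS$ with $\cS\setminus\{i\}$ and with $\cS\cup\{j\}$ gives $U_i\ge B(N-2|\cS|+1)$ and $U_j\le B(N-2|\cS|-1)$. Hence $U_i-U_j\ge2B$. The terms of edges inside $\cS$ cancel, so \eqref{eq:sign} yields
\[
\frac d{dt}\sum_{i\in\cS}U_i=\sum_{i\in\cS}\ \sum_{j\in\cN_i\setminus\cS}\dot u_{ij}\le0 .
\]
The function $\Phi$ is a maximum of finitely many locally absolutely continuous functions, so almost everywhere its derivative equals that of a maximizing one. Thus $\Phi$ is nonincreasing. Taking $\cS=\{i\}$ gives $U_i\le\Phi(t_0)+B(N-1)$, and $\sum_iU_i=0$ gives a lower bound. Assumption~\ref{as:gain} now bounds $u_i$. \qed

\section{Proof of Theorem~\ref{thm:no}}\label{app:no}

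For $r=1$, the law \eqref{eq:law} is universal by Theorem~\ref{thm:main} and Remarks~\ref{rem:scope}(a) and~\ref{rem:plug}. This direction is essentially the result of \cite{source}.

Let $r\ge2$ and suppose that a universal protocol exists. Consider the rule of the edge $\{1,2\}$, created at time $0$ with $\psi_{12}\equiv1$. Call a signal \emph{accepted} if this rule is defined on it.

\emph{Step 1: the rule accepts a signal whose derivative is unbounded in finite time.}
Apply (U1) to two agents with $F_1=F_2=0$ and $\nu_{12}(0)=1/2$. This gives an accepted signal $\nu$ on some interval $[0,t_1]$ with $\nu(t_1)>0$.

Suppose that $\nu$ is accepted on $[0,t_n]$, with output $u$, and that $a:=\nu(t_n)>0$. Then $y_1=0$, $y_2=\nu$ is a closed-loop solution of the two-agent network with
\[
F_1=-u(t),\qquad F_2=\nu^{(r)}(t)+u(t)\qquad(t\le t_n),
\]
and $F_1=F_2=0$ afterwards. These are bounded functions of time, so Assumptions~\ref{as:dyn}--\ref{as:fin} hold, and $a<1$ by (U1).

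Put $\delta:=\min\{2^{-n},a/(2n)\}$. At time $t_n$, let an agent with $F_3=0$ and $\xx_3(t_n)=0$ join both agents. Give both new edges the exponential performance function that equals $1$ at $t_n$ and $a/4$ at $t_n+\delta$. By (U2) and the triangle inequality, $\nu$ has an accepted continuation with $|\nu(t_n+\delta)|<a/2$. Stop it at a time $t_{n+1}\in(t_n,t_n+\delta)$ with $\nu(t_{n+1})=a/2$. By the mean value theorem, $\dot\nu(\tau_n)<-n$ for some $\tau_n\in(t_n,t_{n+1})$.

By induction and causality we obtain $T:=\lim t_n<\infty$ and signals $\nu,u$ on $[0,T)$ such that the rule maps $\nu|_{[0,t]}$ to $u|_{[0,t]}$ for every $t<T$. Both $u$ and $\nu^{(r)}$ are locally bounded on $[0,T)$.

\emph{Step 2: a network that follows this signal.}
Let $J$ be the $(r-1)$-fold integral of $u$ from $0$. Since $r\ge2$, both $J$ and $\dot\nu$ are continuous. After passing to a subsequence, $J(\tau_n)/\dot\nu(\tau_n)\to\rho\in[-\infty,\infty]$. Choose disjoint compact intervals $I_n\subset[0,T)$ of positive length around the $\tau_n$, so short that they accumulate only at $T$ and
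\begin{equation}\label{eq:lim}
\dot\nu(t)\to-\infty\quad\text{and}\quad J(t)/\dot\nu(t)\to\rho\qquad\text{as }t\to T\text{ within }I:=\textstyle\bigcup_nI_n .
\end{equation}
Choose $\theta_2\in(0,1)$ and $\theta_1:=\theta_2-1$ with $\rho\notin\{-\theta_1,\theta_2\}$, and put
\[
f_1:=\theta_1\nu^{(r)}-u,\qquad f_2:=\theta_2\nu^{(r)}+u .
\]
Let $\phi:=1/|I_n|$ on $I_n$ and $\phi:=0$ off $I$. Then $\zeta(t):=\int_0^t\phi$ tends to $\infty$ as $t\to T$. With $\chi(x):=\max\{0,\min\{1,1+x\}\}$, define two agents with scalar internal states by
\[
F_i:=f_i(t)\,\chi\Big(\frac{z_i-\zeta(t)}{T-t}\Big),\qquad Z_i:=\phi(t)\,\chi\big(-|\dot y_i-\theta_i\dot\nu(t)|\big)\qquad(t<T),
\]
and $F_i:=Z_i:=0$ for $t\ge T$. On any compact set of states, both functions vanish for $t$ close to $T$. So Assumption~\ref{as:dyn} holds.

The functions $y_i=\theta_i\nu$ and $z_i=\zeta$ form a closed-loop solution on $[0,T)$ that satisfies \eqref{eq:init}. It is unbounded, so it has no extension. This contradicts (U1) once Assumption~\ref{as:fin} is verified.

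\emph{Step 3: Assumption~\ref{as:fin} holds.}
Initial times $\tau\ge T$ are trivial. Take $\tau<T$, any initial value, and any admissible input on $[\tau,\infty)$. This input is bounded on $[\tau,T]$. The solution of \eqref{eq:blend} exists on $[\tau,T)$, because $|F_i|\le|f_i|$ and $0\le Z_i\le\phi$.

The difference $z_i-\zeta$ is nonincreasing. If it is ever negative, then $F_i=0$ along the solution for $t$ near $T$. Otherwise we call agent $i$ \emph{persistent}. In that case $F_i=f_i$ on $[\tau,T)$ and $z_i\to\infty$. So $Z_i>0$ along some sequence of times in $I$ that tends to $T$. Along this sequence $\dot s-\theta_i\dot\nu$ is bounded, and hence $\dot s/\dot\nu\to\theta_i$.

Now integrate $2s^{(r)}=F_1+F_2$ a total of $r-1$ times. Up to a function bounded on $[\tau,T)$,
\[
2\dot s=\begin{cases}(\theta_1+\theta_2)\dot\nu&\text{if both agents are persistent},\\
\theta_1\dot\nu-J&\text{if only agent 1 is persistent},\\
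\theta_2\dot\nu+J&\text{if only agent 2 is persistent}.\end{cases}
\]
Divide by $\dot\nu$, and take the limit along the sequence of a persistent agent, using \eqref{eq:lim}. The three cases give $\theta_1=\theta_2$, $\rho=-\theta_1$, and $\rho=\theta_2$, respectively. All three were excluded.

So no agent is persistent, and $F_1=F_2=0$ near $T$. Then $\sss$ is bounded on $[\tau,T)$, and by \eqref{eq:lim} also $Z_1=Z_2=0$ near $T$. The solution therefore continues through $T$, after which \eqref{eq:blend} is linear. \qed

\section{Proof of Theorem~\ref{thm:relay}}\label{app:relay}

The closed loop is defined on the relatively open set of times and states at which $|\eta_j^{k,p}-\eta_i^{k,p}|<\psi_{ij}^{k,p}$ for all edges and all $k$ and $p$. This set contains the initial point, because $Y_i^k(t_0)=0$. As in Appendix~\ref{app:main}, there is a unique maximal solution on some interval $[t_0,\omega)$. Suppose that $\omega<\infty$. With $\eta_i^{r+1}:=F_i(t,\xx_i,z_i)$, we have
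\begin{equation}\label{eq:layer}
\dot\eta_i^k=\big(\eta_i^{k+1}-\dot Y_i^{k-1}\big)+Y_i^k,\qquad k=1,\dots,r .
\end{equation}

Fix $k$, and assume that all $\dot Y_i^{k-1}$ and all differences $\eta_j^{k+1}-\eta_i^{k+1}$ are essentially bounded on $[t_0,\omega)$. Up to a constant, $Y_i^k$ is the coupling \eqref{eq:law} of order one for the signals $\eta_i^k$. Lemma~\ref{lem:diss}, with order one, applies to \eqref{eq:layer} with bounded $\Delta_f$. Hence the arguments of $\mu_1$ in layer $k$ stay in a compact subset of $(-1,1)$, and $Y_i^k$ is bounded. By \eqref{eq:layer}, the differences $\dot\eta_j^k-\dot\eta_i^k$ are essentially bounded. So is $\dot Y_i^k$, because $\mu_1$ is locally Lipschitz and the funnels are positive and continuously differentiable on $[t_0,\omega]$.

For $k<r$, the differences of the $\eta_i^{k+1}$ are bounded because of their own funnels and the connectedness of $\cG$. Starting from $Y_i^0=0$, the preceding argument therefore applies to $k=1,\dots,r-1$ in turn. Since $y_i^{(k-1)}=\eta_i^k+Y_i^{k-1}$, all differences $\xx_j-\xx_i$ are bounded, and so is $\ee$. As in Appendix~\ref{app:main}, Assumption~\ref{as:fin} shows that all states are bounded on $[t_0,\omega)$. Then $\eta_i^{r+1}=F_i$ is bounded, and the argument applies to $k=r$ as well. The graph of the solution thus has compact closure in the domain, which contradicts maximality. Hence $\omega=\infty$, and the constraint for $k=1$ is \eqref{eq:obj}. \qed

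\end{document}
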